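# On the Shortest Orthonormal Multiwavelets for Density Deconvolution

Claude

*Autonomous unpublished manuscript*

This paper determines how short a smooth orthonormal multiwavelet can be. Let $T_r(\beta)$ be the infimum of the total support length of real, compactly supported, dyadic orthonormal multiscaling functions in $H^\beta(\mathbb R)$ with multiplicity at most $r$. For noise of order $\beta>1$, membership in $H^\beta$ is exactly what the linear multiwavelet deconvolution estimator requires. We prove that $T_r(\beta)\to\lfloor\beta\rfloor+1$ as $r\to\infty$. This is the bound imposed by polynomial reproduction alone, whereas scalar wavelets need at least $4\beta-O(\log\beta)$. For $\beta\ge1/2$ the limit is never attained, and the speed of convergence depends on the fractional part $\{\beta\}$. The excess is $e^{-\Theta(r)}$ if $\{\beta\}\le1/2$. Otherwise it is $r^{1-1/(2\{\beta\}-1)}$, up to a power of $\log r$.

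## 1. Introduction and Preliminary

Suppose that $Y_1,\dots,Y_n$ are independent copies of $Y=X+\varepsilon$. Here $X$ has an unknown density $f_X$, and the noise $\varepsilon$ is independent of $X$ and has a known density $f_\varepsilon$. Rates of convergence and limit laws for wavelet estimators of $f_X$ can be found in [1, 2]. Multiwavelets were applied to noise-free data in [3] and to deconvolution by Zhou [4].

For noise of order $\beta$, Zhou asks that the scaling functions satisfy

**(C1)** $|(\phi_i^{FT})^{(k)}(\omega)|\lesssim(1+\omega^2)^{-l/2}$ for $k=0,1,2$,

with $l>\beta+1$, and names two short multiwavelets as examples. A fixed compactly supported multiwavelet, however, serves only a bounded range of $\beta$. Since short support is a main reason for using multiwavelets, we ask how short they can be for a given $\beta$, and how much a larger multiplicity helps.

We first recall the setting. Let $\Phi=[\phi_1,\dots,\phi_r]^T$ consist of real, compactly supported functions whose integer translates are orthonormal. Put $\phi_{ijk}=2^{j/2}\phi_i(2^j\cdot-k)$. Let $V_j$ be the closed span of $\{\phi_{ijk}\}_{i,k}$, and let $P_j$ be the orthogonal projection onto it. We call $\Phi$ a *multiscaling function with multiplicity $r$* if

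1. $V_j\subset V_{j+1}$;
2. $\bigcup_jV_j$ is dense in $L^2(\mathbb R)$ and $\bigcap_jV_j=\{0\}$.

A corresponding *multiwavelet* is a vector $\Psi=[\psi_1,\dots,\psi_r]^T$ whose integer translates form an orthonormal basis of $V_1\ominus V_0$.

The *hull* of a function is the smallest closed interval containing its support. Write $\operatorname{len}\phi$ for its length, and define

$$T(\Phi)=\sum_{i=1}^r\operatorname{len}\phi_i,\qquad T_r(\beta)=\inf\{T(\Phi):\Phi\in H^\beta\text{ has multiplicity at most }r\}.\tag{1}$$

Thus $T(\Phi)$ is the average number of basis functions of $V_j$ whose hulls cover a point. It does not change when $r$ translates of a scalar function are rescaled and regrouped into a vector, so it compares different multiplicities fairly.

Daubechies' scalar functions have $T\approx9.6\beta$ for large $\beta$ [5], and this constant was lowered in [6, 7]. Alpert's multiwavelets [8] are as short as their approximation order permits, but they are discontinuous. Continuous and arbitrarily smooth orthonormal multiwavelets were constructed in [9–12]. The $C^k$ families of [10], for instance, have $k+1$ generators on $[-1,1]$ and further ones on $[0,1]$, so $T>2k+2$. In the other direction, smoothness forces polynomial reproduction [13], and reproducing degree $k$ forces $T\ge k+1$ even without orthogonality [14]. To our knowledge, a factor of at least two has separated this bound from all dyadic orthonormal constructions of high smoothness.

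We close the gap. Throughout, $\beta>0$ and

$$N=\lfloor\beta\rfloor+1,\qquad\theta=2(\beta-N)+1\in[-1,1).\tag{2}$$

Our main result, Theorem 2, shows that $T_r(\beta)\to N$. For $\beta\ge1/2$, the convergence is exponential in $r$ when $\theta\le0$ and polynomial, with an exact exponent, when $\theta>0$. Theorem 3 makes every scaling function and every wavelet short simultaneously.

The construction separates Alpert's polynomial blocks by smooth orthogonal transitions. This is in the spirit of the local bases of Coifman and Meyer [15] and of the orthogonalization in [10]. The difficulty is to keep the spaces nested, and we do so by placing the transitions along orbits of the doubling map. The lower bounds come from the same dynamics. One of them uses a covering argument for invariant sets that goes back to Furstenberg [16].

Note: $f^{FT}(\omega)=\int f(x)e^{-i\omega x}dx$, and $\Pi$ denotes the real polynomials of degree less than $N$. Derivatives are taken in the sense of distributions. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\sim B$ if also $B\lesssim A$. In the statistical statements, the noise satisfies

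**(C2)** $|f_\varepsilon^{FT}(\omega)|\sim(1+\omega^2)^{-\beta/2}$, with $\beta>1$.

## 2. Multiwavelets That Admit Deconvolution Estimators

In this section, we show that $H^\beta$ is the right smoothness class for deconvolution. The first lemma is known [13], and we include a short proof for the orthonormal case. Note that $P_0$ acts on locally square integrable functions through its locally finite series.

**Lemma 1.** *If a multiscaling function $\Phi$ belongs to $H^{N-1}$, then $P_0p=p$ for all $p\in\Pi$. Moreover, $\|f-P_jf\|_2\lesssim2^{-js}\|f\|_{H^s}$ for $0\le s\le N$ and $j\ge0$.*

*Proof.* Suppose that $P_0$ reproduces the polynomials of degree less than $d$, which is no assumption when $d=0$. With $T=T(\Phi)$, we have $\|P_0f\|_{L^2(I)}\le\|f\|_{L^2(I+[-T,T])}$ for every interval $I$. Subtracting a Taylor polynomial near each dyadic interval gives

$$\|f-P_jf\|_2\lesssim2^{-jd}\|f^{(d)}\|_2,\qquad f\in H^d.\tag{3}$$

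The function $e=x^d-P_0x^d$ is $1$-periodic. Let $f\in C_c^\infty$. On $2^{-j}[k,k+1]$, the function $f-P_jf$ equals $2^{-jd}f^{(d)}(2^{-j}k)e(2^jx)/d!$, up to an error with $L^2$ norm $O(2^{-j(d+3/2)})$. Hence

$$\lim_{j\to\infty}2^{jd}\|f-P_jf\|_2=\frac1{d!}\|e\|_{L^2(0,1)}\|f^{(d)}\|_2.\tag{4}$$

By (3), this extends to all $f\in H^d$.

If $d\le N-1$, take $f=\phi_1$. The left side of (4) is zero and $\phi_1^{(d)}\ne0$, so $e=0$. Induction proves the first claim, and also (3) with $d=N$. Interpolation gives the second claim. □

Consider estimators of the form

$$\hat c_{ijk}=\frac{2^{j/2}}n\sum_{p=1}^nu_{ij}(2^jY_p-k),\qquad\hat f_n=\sum_{i=1}^r\sum_{k\in\mathbb Z}\hat c_{ijk}\phi_{ijk}.\tag{5}$$

The linear estimator of [4] corresponds to

$$u_{ij}^{FT}(\omega)=\phi_i^{FT}(\omega)\big/f_\varepsilon^{FT}(-2^j\omega).\tag{6}$$

**Theorem 1.** *Assume (C2), and let $\Phi$ be a multiscaling function.*

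*(a) There is $j_0$, depending only on the noise, with the following property. Suppose that for some $j\ge j_0$ and some Borel functions $u_{ij}$, the $\hat c_{ijk}$ are unbiased for $\langle f_X,\phi_{ijk}\rangle$ for every bounded density $f_X$. Suppose also that $E\|\hat f_n\|_2^2<\infty$ for one such density. Then $\Phi\in H^\beta$.*

*(b) Let $\Phi\in H^\beta$ and $0<s\le N$. With (6) and $2^j\sim n^{1/(2s+2\beta+1)}$, the coefficients are unbiased and*

$$E\|\hat f_n-f_X\|_2^2\lesssim n^{-2s/(2s+2\beta+1)},$$

*uniformly over the densities in a ball of $H^s$. The constant depends on $\Phi$.*

*Proof.* Let $\rho_j$ be the periodic density of $2^jY$ modulo $1$. Its Fourier coefficients are $f_Y^{FT}(2^{j+1}\pi k)$, and by (C2) their absolute sum over $k\ne0$ is $O(2^{-j\beta})$. So $\rho_j\lesssim1$ for $j\ge0$, and $\rho_j\ge1/2$ for $j\ge j_0$. Also,

$$\sum_kE\,u_{ij}(2^jY-k)^2=\int u_{ij}^2\rho_j.\tag{7}$$

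(a) Since $E\hat c_{ijk}^2\ge2^jn^{-1}E\,u_{ij}(2^jY-k)^2$, equation (7) gives $u_{ij}\in L^2$. Unbiasedness then means that $E\,u_{ij}(x+2^j\varepsilon)=\phi_i(x)$ for almost every $x$. This is (6), and (C2) yields $\phi_i\in H^\beta$.

(b) Formula (6) defines a function with $\|u_{ij}\|_2\lesssim2^{j\beta}$ and $E\,u_{ij}(\cdot+2^j\varepsilon)=\phi_i$. The coefficients are therefore unbiased. By (7), the integrated variance is $O(2^{j(2\beta+1)}/n)$. By Lemma 1, the squared bias is $O(2^{-2js})$. □

## 3. Construction of Short Multiwavelets

In this section, two lemmas are prepared for the upper bounds of Section 4.

A *cut* on a compact interval $I$ is a linear map $\lambda:\Pi\to L^2_{\rm loc}(\mathbb R)$ such that $\lambda p=0$ to the left of $I$, $\lambda p=p$ to the right of $I$, and

$$\int(\lambda p)(q-\lambda q)\,dx=0\qquad\text{for all }p,q\in\Pi.\tag{8}$$

Multiplication by the indicator of a half-line is a cut, but we need smooth ones. If $a$ is an increasing affine map, then $p\mapsto\lambda(p\circ a)\circ a^{-1}$ is a cut on $a(I)$, called the image of $\lambda$ under $a$. For a measure $\mu$, let $\mu_k$ be its translate by $k$.

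**Lemma 2.** *There is a power of two $L$, depending only on $N$, such that every probability measure $\mu$ on $[0,1]$ admits a cut $\lambda$ on $[3L,4L]$ with*

$$(\lambda p)^{(N)}\in\operatorname{span}\{\mu_k:3L\le k<4L\}\qquad(p\in\Pi).\tag{9}$$

*Proof.* Let $B$ be the convolution of $\mu$ with the cardinal B-spline on $[0,N]$. Then $B\ge0$, its support lies in $[0,N+1]$, and its integer translates sum to $1$. Moreover, $B^{(N)}=\sum_i(-1)^i\binom Ni\mu_i$.

The map $p\mapsto\sum_kp(k/L)B(L\cdot-k)$ sends $\Pi$ to $\Pi$. As $L\to\infty$ it tends to the identity, uniformly in $\mu$. For large $L$, write $p\mapsto p_L$ for its inverse. Given a linear map $A:\Pi\to\Pi$, put

$$\lambda_Ap=\sum_{0\le k<L/2}(Ap)(k/L)B(L\cdot-k)+\sum_{k\ge L/2}p_L(k/L)B(L\cdot-k).$$

For $L\ge2N+2$, this function vanishes on $(-\infty,0)$ and equals $p$ on $(1,\infty)$. In $L^2(0,1)$ it tends to $(Ap)1_{(0,1/2)}+p1_{(1/2,1)}$, uniformly in $\mu$.

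Let $G_L(A)$ be the bilinear form $(p,q)\mapsto\int(\lambda_Ap)(q-\lambda_Aq)$. Then $G_L$ is a quadratic polynomial map between two spaces of dimension $N^2$. Its coefficients converge, uniformly in $\mu$, to those of

$$G(A)(p,q)=\int_0^{1/2}(Ap)(q-Aq)\,dx.$$

We have $G(0)=0$, and the derivative of $G$ at $0$ is invertible. Apply the implicit function theorem, with the coefficients as parameters. It shows that $G_L$ has a zero $A$ whenever $L$ exceeds a bound depending only on $N$.

Then $\lambda_A$ is a cut on $[0,1]$. Let $\lambda$ be its image under $x\mapsto3L+Lx$. The $N$th differences of a polynomial sequence of degree less than $N$ vanish, so (9) holds. □

Next, choose integers $m,g,J$ with

$$b=2^m\ge4,\qquad1\le g\le b-2,\qquad J\ge2m,\qquad2^J>16L^2.\tag{10}$$

Put $w=4L\cdot4^{-J}$. Then

$$w<\frac{2^{-J}}{4L}\le\frac1{4Lb^2}.\tag{11}$$

Let $\mu$ be the law of $\sum_{j\ge1}\xi_jb^{-j}$, where the $\xi_j$ are independent and uniform on $\{1,\dots,g\}$. It is a point mass if $g=1$ and a Cantor measure otherwise. Let $D^i\nu$ be the image of a measure $\nu$ under $x\mapsto2^ix$. Denote by $\mathcal N$ the family of all integer translates of

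$$D^i\mu_k,\qquad1-2J\le i<m,\quad3L\le k<4L.\tag{12}$$

Since $D^m\mu_k=g^{-1}\sum_{d=1}^g\mu_{bk+d}$, the measure $D\nu$ is a positive combination of members of $\mathcal N$ for each $\nu\in\mathcal N$.

Call a locally finite set $\Lambda$ of dyadic rationals *admissible* if

$$\mathbb Z\subsetneq\Lambda,\qquad\Lambda+\mathbb Z=\Lambda,\qquad2\Lambda\subset\Lambda,\qquad\Lambda\cap(0,w]=\emptyset.\tag{13}$$

Its *blocks* are the intervals $S=[t,t')$ between consecutive points. Let $d_S$ be the dimension of $\operatorname{span}\{\nu|_S:\nu\in\mathcal N\}$.

**Lemma 3.** *For every admissible $\Lambda$, there are a multiscaling function $\Phi$ and a multiwavelet $\Psi$ with the following properties.*

*(1) For each block $S\subset[0,1)$, the vector $\Phi$ has $N+d_S$ components, each of length at most $|S|+w$. Hence*

$$r=\sum_{S\subset[0,1)}(N+d_S),\qquad T(\Phi)\le N+\sum_{S\subset[0,1)}d_S|S|+rw.\tag{14}$$

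*(2) Each $\operatorname{len}\psi_i$ is at most $w$ plus the largest gap of $\Lambda\setminus\mathbb Z$.*

*(3) If $\log g/\log b>\theta$, then $\Phi,\Psi\in H^\beta$. They are of class $C^{N-1}$ if $g\ge2$. They are splines of degree $N-1$ with simple knots if $g=1$.*

*Proof.* **Step 1: room for the cuts.** Let $F$ be the union of the supports of the members of $\mathcal N$. It is closed and $1$-periodic, and $2F\subset F$.

If $y\in\mathbb Z+\operatorname{supp}\mu$, then $b^jy$ lies in the same set for all $j\ge0$. So $\operatorname{dist}(b^jy,\mathbb Z)\ge1/b$, and therefore

$$\operatorname{dist}(2^iy,\mathbb Z)\ge b^{-2}\qquad(i\ge0).\tag{15}$$

In particular, $F$ contains no dyadic rational.

We claim that $F$ misses $\mathbb Z+[0,w]$. Let $z=2^iy$, with $y\in\operatorname{supp}\mu_k$ and $i,k$ as in (12). If $z<1$, then $z\ge6L\cdot4^{-J}>w$. If $z\ge1$, then $4L2^i$ is a nonnegative power of two. So (15) and (11) give $\operatorname{dist}(z,\mathbb Z)\ge1/(4Lb^2)>w$. This proves the claim.

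For $t\in\Lambda$, let $j(t)$ be the least $j\ge0$ with $2^jt\in\mathbb Z$, and put $I_t=[t,t+2^{-j(t)}w]$. Multiplication by $2^{j(t)}$ maps $I_t$ onto an integer translate of $[0,w]$. It also maps $F$ and $\Lambda$ into themselves. Hence

$$I_t\cap F=\emptyset,\qquad I_t\cap\Lambda=\{t\}.\tag{16}$$

Let $\lambda_t$ be the image of the cut of Lemma 2 under $a_t(x)=t+2^{-j(t)}4^{-J}x$. It is a cut on $I_t$.

**Step 2: orthogonal blocks.** For a block $S=[t,t')$, define

$$\mathcal G_S=\{h:h^{(N)}\in\operatorname{span}\{\nu|_S:\nu\in\mathcal N\}\}.$$

This space has dimension $N+d_S$. By (16), $h^{(N)}$ is supported in a compact subset of the open interval between $I_t$ and $I_{t'}$. Let $h^-,h^+\in\Pi$ be the polynomials that agree with $h$ to the left and to the right of that subset. Put

$$h^\flat=h-(h^--\lambda_th^-)-\lambda_{t'}h^+.\tag{17}$$

This function equals $\lambda_th^-$ on $I_t$, equals $h$ between $I_t$ and $I_{t'}$, and equals $h^+-\lambda_{t'}h^+$ on $I_{t'}$. It vanishes elsewhere. The map $h\mapsto h^\flat$ is therefore injective, and its range $\mathcal B_S$ has dimension $N+d_S$.

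Functions from two adjacent blocks overlap only on one interval $I_t$, and they are orthogonal by (8). Functions from nonadjacent blocks have disjoint supports. Let $\Phi$ list orthonormal bases of the spaces $\mathcal B_S$ with $S\subset[0,1)$. The construction is $1$-periodic, so the integer translates of $\Phi$ are orthonormal, and (1) holds.

**Step 3: nestedness.** Let $\mathcal V$ be the space of locally finite sums of functions from the spaces $\mathcal B_S$. For $p\in\Pi$ we have $p^\flat=\lambda_tp-\lambda_{t'}p$. By telescoping, $\mathcal V$ contains $\Pi$ and every $\lambda_tp$. By (17), it then contains every $\mathcal G_S$. Consequently, it contains every function whose $N$th derivative is a finite combination of measures $\nu|_S$.

We show that $h^\flat(\cdot/2)\in\mathcal V$ by treating the terms of (17). The polynomial term is clear, and three cases remain.

* The $N$th derivative of $h(\cdot/2)$ is a combination of the measures $(D\nu)|_{2S}$. Here $D\nu\in\operatorname{span}\mathcal N$, and $2S$ is a union of blocks. So $h(\cdot/2)\in\mathcal V$.
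* If $t\notin\mathbb Z$, then $a_{2t}=2a_t$. So $(\lambda_tp)(\cdot/2)=\lambda_{2t}(p(\cdot/2))\in\mathcal V$.
* If $t\in\mathbb Z$, then by (9) the $N$th derivative of $(\lambda_tp)(\cdot/2)$ is a combination of integer translates of the measures $D^{1-2J}\mu_k$. These belong to $\mathcal N$.

By orthonormality, a compactly supported member of $\mathcal V$ is a finite combination of translates of $\Phi$. Thus $V_0\subset V_1$.

Since $P_0$ reproduces constants, (3) holds with $d=1$, and $\bigcup_jV_j$ is dense. For compactly supported $f\in L^2$ and $j\to-\infty$, only a bounded number of coefficients $\langle f,\phi_{ijk}\rangle$ are nonzero, and they tend to zero uniformly. So $\bigcap_jV_j=\{0\}$.

**Step 4: the multiwavelet.** The space $V_1$ has the same block structure on $\Lambda/2\supset\Lambda$. At a point $t\in\Lambda\setminus\mathbb Z$, its cut is again $\lambda_t$.

Let $u<v$ be consecutive points of $\Lambda\setminus\mathbb Z$. For $j=0,1$, let $V_j[u,v]$ be the sum of the block spaces of $V_j$ whose blocks lie in $[u,v)$. A member of $V_0[u,v]$ has the form $\lambda_up$ on $I_u$ and $q-\lambda_vq$ on $I_v$, and it vanishes outside $[u,v]\cup I_v$. By (8), it is orthogonal to all block spaces of $V_1$ outside $[u,v)$. Hence $V_0[u,v]\subset V_1[u,v]$.

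Take orthonormal bases of the spaces $V_1[u,v]\ominus V_0[u,v]$. This gives $2r-r=r$ functions per period, each supported in some $[u,v+w]$, and proves (2).

**Step 5: smoothness.** The $N$th derivative of each component is a finite combination of affine images of $\mu$, restricted to intervals. This gives the last two statements of (3).

Put $\gamma=\log g/\log b$. If $\theta<0$, every finite measure belongs to $H^{(\theta-1)/2}=H^{\beta-N}$. If $0\le\theta<\gamma$, choose $\tau\in(\theta,\gamma)$. Since $\mu(I)\lesssim|I|^\gamma$ for intervals $I$, each measure $\nu$ in question has finite $\tau$-energy. Equivalently, $\int|\nu^{FT}|^2|\omega|^{\tau-1}d\omega<\infty$ [17, Chapter 3]. So again $\nu\in H^{\beta-N}$, and $\Phi,\Psi\in H^\beta$. □

## 4. The Least Support Length

In this section, the relation between smoothness, multiplicity and support is determined. For $\beta<1/2$, the Haar function has $T=N=1$, so we consider $\beta\ge1/2$.

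**Theorem 2.** *Let $\beta\ge1/2$, and let $N$ and $\theta$ be given by (2). Then*

$$\lim_{r\to\infty}T_r(\beta)=\lfloor\beta\rfloor+1.$$

*More precisely, there are $c,C>0$, depending only on $\beta$, such that*

$$2^{-4r-1}\le T_r(\beta)-N\le e^{-cr}\qquad\text{if }\theta\le0,\tag{18}$$

$$4^{-1/\theta}(2r)^{1-1/\theta}\le T_r(\beta)-N\le r^{1-1/\theta}(\log r)^C\qquad\text{if }\theta>0.\tag{19}$$

*The lower bounds hold for all $r\ge1$, and the upper bounds for all sufficiently large $r$.*

*Proof of the upper bounds.* Here implied constants depend only on $\beta$. Take parameters as in (10). At most $M=g^{\lceil J/m\rceil}$ closed dyadic intervals of length $2^{-J}$ meet $\operatorname{supp}\mu$. Consider all such intervals that meet some $\operatorname{supp}\mu_k$ with $3L\le k<4L$. Let $Q\subset[3L,4L]$ be their union, and let $R$ be the set of their endpoints. Put

$$\Lambda=\mathbb Z+\{2^iy:y\in R,\ i\ge1-2J\}.$$

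Since $2^JR\subset\mathbb Z$, this set has $O(JM)$ points per period.

To see that $\Lambda$ is admissible, let $z=2^iy$ be one of the listed points. If $z<1$, then $z\ge6L\cdot4^{-J}>w$. If $z\ge1$, then $z$ is a multiple of $2^{-J}/(4L)$, which exceeds $w$. In both cases $z\notin\mathbb Z+(0,w]$.

The support of $D^i\mu_k$ lies in the interiors of at most $M$ intervals of length $2^{i-J}$, with endpoints in $\Lambda$. The blocks that meet it are contained in these intervals. Summing over the measures (12) and using (14), we obtain

$$T(\Phi)-N\le LbM2^{-J}+rw.\tag{20}$$

*The case $\theta>0$.* For large $J$, let $m$ be the least integer with $2^{m\theta}\ge J$, and take $g=\lfloor b^\theta\rfloor+1$. Then (10) holds and $\log g/\log b>\theta$. Also $b\le2J^{1/\theta}$, and

$$M\le b(b^\theta+1)^{J/m}\le b\,2^{J\theta}(1+1/J)^J\le3b\,2^{J\theta}.$$

There are $O(J)$ measures in (12). Each has support of diameter at most $b$, so it meets $O(bJM)$ blocks. Hence, for a constant $C_1$,

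$$r\le J^{C_1}2^{J\theta},\qquad T(\Phi)-N\le J^{C_1}2^{J(\theta-1)}.$$

Choose the largest $J$ for which the first bound does not exceed the prescribed multiplicity. This gives the upper bound in (19).

*The case $\theta\le0$.* Take $g=2$ and $J=2m$, with $m$ large. Then $\log g/\log b>0\ge\theta$ and $M=4$. There are $O(m)$ blocks per period, and

$$Q\subset[3L,4L]\cap(\mathbb Z+[1/b,3/b]).$$

We claim that $d_S=O(1)$. If $S$ meets an integer translate of $\operatorname{supp}D^i\mu_k$, then $S\subset\mathbb Z+2^iQ$. This can happen for only a bounded number of indices $i$:

* For $2^i\le1/(4L)$, the intervals $2^i[3L,4L]$ are disjoint modulo $1$.
* For $0\le i\le m-2$, a point belongs to at most two of the sets $\mathbb Z+2^{i-m}[1,3]$.
* At most $\log_2(4L)$ other indices occur in (12).

For each $i$ and $k$, the support has diameter at most $1$, so at most three of its translates meet $S$. This proves the claim. Thus $r=O(m)$, while (20) gives $T(\Phi)-N=O(2^{-m})$. The upper bound in (18) follows.

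*Proof of the lower bounds.* Let $\Phi\in H^\beta$ have multiplicity at most $r$, and put $\eta=T(\Phi)-N$. The endpoints of the hulls of the functions $\phi_i(\cdot-k)$ divide the line into *cells*, at most $2r$ per period. Call a basis function *active* on a cell if its hull covers the cell.

By Lemma 1, the active functions span a space containing $\Pi$ on each cell. So at least $N$ functions are active. If exactly $N$ are, then all of them agree with members of $\Pi$ on that cell. Call the other cells *heavy*. Since $T(\Phi)$ is the mean number of active functions, $\eta\ge0$, and the heavy cells have total length at most $\eta$ per period.

Let $\Gamma$ be the set of points near which some $\phi_i(\cdot-k)$ does not agree with a member of $\Pi$. It is closed and $1$-periodic. It contains all hull endpoints, and its other points lie in heavy cells. Each $\phi_i$ is a finite combination of the functions $\phi_{i'}(2\cdot-k)$, so

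$$2\Gamma\subset\Gamma.\tag{21}$$

*There is a heavy cell.* Suppose not. If $N=1$, then $\phi_1$ is a nonzero step function, which is not in $H^{1/2}$.

If $N\ge2$, all basis functions are piecewise in $\Pi$ and of class $C^{N-2}$. The number of active functions is constant, so at every cell endpoint some hull begins and some hull ends. On a cell $[u,v]$, a function whose hull begins at $u$ is a nonzero multiple of $(x-u)^{N-1}$. One whose hull ends at $v$ is a nonzero multiple of $(v-x)^{N-1}$. These are different basis functions, and they overlap only on $[u,v]$. Their inner product is not zero, which is a contradiction.

*The exponential bound.* A heavy cell provides two points of $\Gamma$ whose distance lies in $(0,\eta]$. By (21), there is $d\in(2\eta,4\eta]$ such that each of $d,4d,16d,\dots$ is a distance between two points of $\Gamma$.

Let $\kappa(\delta)$ be the largest size of a subset of $\Gamma/\mathbb Z$ whose mutual distances in $\mathbb R/\mathbb Z$ are at least $\delta$. Each half-open cell meets $\Gamma$ in a set of diameter at most $\eta$. Hence $\kappa(d/2)\le2r$.

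Suppose that $x,y\in\Gamma/\mathbb Z$ are at distance $\delta$, and consider a $2\delta$-separated subset of $\Gamma/\mathbb Z$. The points $x$ and $y$ cannot both be at distance less than $\delta/2$ from this subset. Adding one of them shows that

$$\kappa(\delta/2)\ge\kappa(2\delta)+1.$$

If $4^{2r-1}d\le1/2$, we could apply this with $\delta=d,4d,\dots,4^{2r-1}d$ and obtain $\kappa(d/2)\ge2r+1$. Therefore $4^{2r}\eta>1/2$, which gives the lower bound in (18).

*The polynomial bound.* Let $\theta>0$. We claim that every finite cover of $\Gamma_0=\Gamma\cap[0,1)$ by half-open dyadic intervals $I\subset[0,1)$ satisfies

$$\sum_I|I|^\theta\ge1.\tag{22}$$

Otherwise, $\sum|I|^\tau\le1$ for some $\tau\in(0,\theta)$, and all $|I|<1$. Let $a_I$ be the increasing affine map of $[0,1)$ onto $I$. By (21) and periodicity, $\Gamma_0\subset\bigcup_Ia_I(\Gamma_0)$.

Iterate this inclusion, and stop each branch when its length first falls to $\delta$ or below. The resulting intervals cover $\Gamma_0$, and their lengths exceed $\delta\min|I|$. The sum of the $\tau$th powers of their lengths is still at most $1$. So $\Gamma_0$ is covered by $O(\delta^{-\tau})$ intervals of length $\delta$.

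Choose a smooth function $0\le\chi_\delta\le1$ that equals $1$ near $\Gamma$, is supported within distance $\delta$ of $\Gamma$, and satisfies $|\chi_\delta'|\lesssim1/\delta$. For a fixed test function $f$,

$$\|f\chi_\delta\|_2^2\lesssim\delta^{1-\tau},\qquad\|f\chi_\delta\|_{H^1}^2\lesssim\delta^{-1-\tau}.$$

Since $N-\beta=(1-\theta)/2$, interpolation gives $\|f\chi_\delta\|_{H^{N-\beta}}^2\lesssim\delta^{\theta-\tau}\to0$. The distribution $\phi_1^{(N)}$ belongs to $H^{\beta-N}$ and is supported in $\Gamma$. Hence

$$\langle\phi_1^{(N)},f\rangle=\langle\phi_1^{(N)},f\chi_\delta\rangle\to0.$$

This forces $\phi_1=0$, a contradiction. So (22) holds.

The lower bound in (19) is trivial if $\eta>1/4$. Otherwise, cover each closed heavy cell of length $d$, modulo $1$, by two dyadic intervals whose length lies in $(d,2d]$. Cover the remaining hull endpoints by arbitrarily short dyadic intervals. By (22) and Hölder's inequality,

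$$1\le\sum_{\text{heavy cells mod }1}2(2d)^\theta\le4(2r)^{1-\theta}\eta^\theta.$$

This is the lower bound in (19). □

The counting of active functions above shows that $r\max_i\operatorname{len}\phi_i\ge T(\Phi)\ge N$ for every $\beta>0$. The next theorem shows that this bound on the longest generator is also sharp.

**Theorem 3.** *For all $\beta>0$ and $\delta>0$, there are a multiplicity $r$, a multiscaling function $\Phi\in H^\beta$ and a multiwavelet $\Psi\in H^\beta$ such that*

$$\operatorname{len}\phi_i\le\frac{N+\delta}r,\qquad\operatorname{len}\psi_i\le\frac{N+\delta}r\qquad(1\le i\le r).$$

*They can be chosen of class $C^{N-1}$. If $\theta<0$, they can instead be chosen as splines of degree $N-1$ with simple knots.*

*Proof.* Fix $m$ and $g\le b-2$ with $\log g/\log b>\theta$. Take $g\ge2$ for the first choice and $g=1$ for the second. For large $J$, the set

$$\Lambda=2^{-J}\mathbb Z\cup(\mathbb Z\pm2^{-J-1})$$

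is admissible by (11). All gaps of $\Lambda\setminus\mathbb Z$ are at most $2^{-J}$. So every generator in Lemma 3 has length at most $2^{-J}+w$.

Each of the $O(J)$ measures (12) meets $O(g^{J/m})$ blocks. Since $g<b$, equation (14) gives $r=N2^J+o(2^J)$. Hence $r(2^{-J}+w)\to N$ as $J\to\infty$. □

**Corollary 1.** *In each statement below, the infimum is taken over all multiplicities and is not attained.*

*(1) Under (C2), the infimum of $T(\Phi)$ over the multiscaling functions that admit an estimator as in Theorem 1(a) is $\lfloor\beta\rfloor+1$.*

*(2) For an integer $l\ge2$, the infimum over those satisfying (C1) is $l$.*

*(3) For an integer $k\ge1$, the infimum over those of class $C^k$ is $k+1$.*

*Proof.* The proof of Theorem 1(b) gives unbiased coefficients and finite variance at every level $j\ge0$, for every bounded density. So (1) follows from Theorems 1 and 2.

Condition (C1) implies $\Phi\in H^{l-1}$, so $T(\Phi)>l$ by Theorem 2. Conversely, take the splines of Theorem 3 with $\beta=l-1$. The $l$th derivative of $x^k\phi_i$ is a finite measure for $k=0,1,2$, which gives (C1).

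For (3), apply Theorems 2 and 3 with $\beta=k$. □

For comparison, we prove a lower bound for scalar wavelets. Their asymptotic regularity was studied in [6], and no novelty is claimed for this bound.

**Proposition 1.** *There is an absolute constant $C$ such that $T_1(\beta)\ge4\beta-2\log_2\beta-C$ for $\beta\ge1$.*

*Proof.* Let $\phi\in H^\beta$ be a scalar scaling function of length $T$. Then $|\phi^{FT}(2\omega)|^2=U(\omega)|\phi^{FT}(\omega)|^2$, where $U\ge0$ is a trigonometric polynomial of odd degree $T$. It satisfies $U(0)=1$ and $U(\omega+\pi)=1-U(\omega)$ [5]. Write $\operatorname{av}$ for the average over $[2\pi,4\pi]$.

By Jensen's inequality, $\operatorname{av}|\phi^{FT}(2^j\cdot)|^2\gtrsim\exp(j\operatorname{av}\log U)$. The left side is $O(2^{-j(2\beta+1)})$. Hence

$$\operatorname{av}\log U\le-(2\beta+1)\log2.\tag{23}$$

We can write $U'=e^{-iT\omega}q(e^{2i\omega})$, where $q$ is a polynomial of degree at most $T$ whose maximum modulus on the unit circle is at least $1/\pi$. Factoring $q$ and using Jensen's formula gives $\operatorname{av}\log|U'|\ge-T\log2-\log\pi$.

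Next, put $W=U'/U+U'/(1-U)$. Factoring $U$ and $1-U$ shows that $|W|$ is at most $2T$ plus a sum of $4T$ terms $|e^{i\omega}-z|^{-1}$. So $\operatorname{av}|W|^{1/2}\lesssim T$, and $\operatorname{av}\log|W|\le2\log T+O(1)$. Since $U(1-U)=U'/W$,

$$2\operatorname{av}\log U\ge-T\log2-2\log T-O(1).$$

Together with (23), this gives $4\beta\le T+2\log_2T+O(1)$, and the claim follows. □

## 5. Examples

In this section, the results are applied to two standard noises. A gamma density with shape $\beta>1$ satisfies (C2), and the Laplace density satisfies it with $\beta=2$. Table 1 lists the conclusions of Theorem 2.

**Table 1: Least total support length for deconvolution.**

| Noise | $\beta$ | $\lim_rT_r(\beta)$ | Excess at multiplicity $r$ |
|---|---|---|---|
| Gamma | $3/2$ | $2$ | $e^{-\Theta(r)}$ |
| Gamma | $7/4$ | $2$ | $r^{-1}$, up to logarithms |
| Gamma | $15/8$ | $2$ | $r^{-1/3}$, up to logarithms |
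| Laplace | $2$ | $3$ | $e^{-\Theta(r)}$ |

For Laplace noise, the shortest Daubechies scaling function in $H^2$ has length $9$ [18]. Theorem 3 gives orthonormal $C^1$ quadratic splines whose total length is arbitrarily close to $3$, the length of the nonorthogonal quadratic B-spline. It also gives $C^2$ generators with total length arbitrarily close to $3$, although the shortest $C^2$ cardinal B-spline has length $4$.

These results concern support length only. The construction uses large multiplicities and narrow cuts, and we do not bound the constant in Theorem 1(b) as $T(\Phi)$ approaches its infimum. The best constant in the exponent of (18), and the exact logarithmic factor in (19), remain open.
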